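# Slow melioration learning can settle on a strictly dominated action

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brenner and Witt showed that melioration learning in 2×2 games moves in the direction of the replicator dynamics, provided that remembered pay-offs can be treated as current. We study their rule without this proviso, with any number of actions, in a continuum of players who start from a common distribution. For a small learning rate $\alpha$ the population follows the replicator dynamics for a time of order $\alpha^{-1}\ln(1/\alpha)$, and this order cannot be improved. We construct a symmetric 6×6 game in which a share of the population tending to one as $\alpha\to0$ settles on a strictly dominated action. This happens for all fixed memory lengths and almost every initial distribution, and it survives small changes of the pay-offs. The margin of domination can be arbitrarily close to half the pay-off range, and no game allows more than half.

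*JEL classification:* C72; C73; D83

*Keywords:* Melioration; Reinforcement learning; Replicator dynamics; Dominated actions; Bounded memory

## 1. Introduction

A person who meliorates shifts her choices towards the actions that have recently paid best (Herrnstein and Prelec, 1991). When many such persons interact, one would like to predict the outcome with the tools of evolutionary game theory. Brenner and Witt (2003) support this practice for symmetric 2×2 games. Their players judge each action by the last few occasions on which they chose it, and the population moves in the direction of the replicator dynamics. The derivation treats the population as unchanged over the remembered period. Slow learning or a short memory is offered as the justification (their Assumption 3 and footnote 2).

However, the last few occasions of a rare action may lie far in the past. We ask how much this can matter when there are more than two actions. A natural test is the elimination of strictly dominated actions, which the replicator dynamics achieve from every interior state (Samuelson and Zhang, 1992). Melioration fails this test even when learning is arbitrarily slow and only one pay-off per action is remembered. In a fixed game with six actions, nearly the whole population first abandons a dominated action, then returns to it, and keeps it forever. We also determine how badly dominated such an action can be, and the order of the time for which the replicator approximation is guaranteed.

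Several earlier results are related. Börgers and Sarin (1997) point out that a learning process and its replicator limit may differ in the long run. In individual choice, an unlucky experience can end the sampling that would correct it. This is the hot stove effect of Denrell and March (2001), and it leads to maximin choices in Sarin and Vahid (1999). The closest mechanism in games is that of Banchio and Mantegazza (2022), where persistent estimates sustain cooperation between Q-learners in the prisoner's dilemma. There the effect is already present in the deterministic limit of the process. Dominated strategies also survive under deterministic dynamics other than the replicator dynamics (Hofbauer and Sandholm, 2011; Mertikopoulos and Viossat, 2022) and under large pay-off shocks (Mertikopoulos and Viossat, 2016). In our example the deterministic limit is exactly the replicator dynamics, and the dominated action nevertheless wins with a probability tending to one.

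Two ideas are borrowed for the construction. Adding actions to a rock–paper–scissors game goes back at least to Dekel and Scotchmer (1992). The connection between the replicator dynamics near the boundary and fictitious play is due to Gaunersdorfer and Hofbauer (1995) and Hofbauer et al. (2009).

Section 2 defines the process and compares it with the replicator dynamics. Section 3 gives a restriction that holds in every game. Section 4 presents the example, which shows that both results are sharp. Section 5 concludes, and Appendix A contains the proofs.

## 2. Melioration learning in an $a\times a$ game set-up

Consider a symmetric two-person game with actions $1,\dots,a$. Action $i$ earns $\Pi(i,j)\in[0,1]$ against action $j$. In period $t=0,1,\dots$ a player chooses $i$ with probability $p_i(t)$ and values it at $\Phi_i(t)$.

**Hypothesis 1.** For a learning rate $0<\alpha\le1/2$,
$$p_i(t+1)=p_i(t)\big[1+\alpha\big(\Phi_i(t)-\bar\Phi(t)\big)\big],\qquad \bar\Phi(t)=\sum_jp_j(t)\Phi_j(t).\tag{1}$$

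**Remark.** For $a=2$ this is Eq. (3) of Brenner and Witt with their linear response function.

**Assumption 1.** There is a continuum of players, all starting from the same distribution $p(0)$ with positive entries. The action of a player's opponent in period $t$ has distribution $r(t)=\mathbb E\,p(t)$. It is independent of the player's history and of her current choice.

Probabilities for one player are thus also population shares.

**Assumption 2.** $\Phi_i(t)$ is the mean of the last $k_i$ pay-offs that the player obtained from action $i$ before period $t$. The memory lengths $k_i\ge1$ are fixed. At the outset the memory of action $i$ holds arbitrary entries of row $i$ of $\Pi$.

These assumptions define the process completely. We compare it with the replicator dynamics
$$\dot x_i=x_i\big((\Pi x)_i-x\cdot\Pi x\big),\qquad x(0)=p(0).\tag{2}$$
Throughout, $L=\ln(1/\alpha)$.

**Theorem 1.** *There is a constant $C$, depending only on $a$, the memory lengths and a positive lower bound for the entries of $p(0)$, such that*
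$$\max_i|r_i(t)-x_i(\alpha t)|\le C\alpha^{1/16}\qquad\text{for all }t\le\frac{L}{32\alpha}.$$

**Remark.** In particular, Eq. (2) is the limit of slow melioration learning on every bounded interval of replicator time.

## 3. Limits to the success of dominated actions

Action $d$ is *dominated by the margin* $\delta>0$ if some action $i$ satisfies $\Pi(i,j)\ge\Pi(d,j)+\delta$ for all $j$. A player *settles on* $d$ if she chooses $d$ in all but finitely many periods.

Brenner and Witt use their Assumption 3 to replace the remembered pay-offs, in every period, by independent draws against the current distribution $r(t)$. We call this the *fresh-sample approximation*. It leaves no room for dominated actions.

**Lemma 1.** *Under the fresh-sample approximation, if $d$ is dominated by a margin $\delta>\alpha$, then $p_d(t)$ almost surely tends to zero exponentially fast.*

From now on we do not use the approximation. For the process of Section 2 there is a weaker restriction.

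**Theorem 2.** *Let $\mu=\max_i\min_j\Pi(i,j)$. The share $w$ of players who settle on an action $d$ satisfies*
$$w\le1+\alpha-\big(\mu-\Pi(d,d)\big).\tag{3}$$
*Consequently, if $d$ is dominated by the margin $\delta$ and $w\to1$ along a sequence $\alpha\to0$, then*
$$\delta\le\Pi(d,d)\le1-\delta,\tag{4}$$
*and in particular $\delta\le1/2$.*

## 4. Melioration with outdated memories: the slump game

We now show that every pair $(\delta,\Pi(d,d))$ satisfying (4) strictly does occur. Fix $m\in(0,1)$, let $\varepsilon>0$ be small, and put $\gamma=\varepsilon/10$. Table 1 defines the *slump game*.

**Table 1.** Pay-offs $\Pi(i,j)$ of the slump game

| $i\backslash j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| 1 | $1-3\varepsilon$ | $1-210\varepsilon$ | $1$ | $m-2\gamma$ | $1$ | $1$ |
| 2 | $1$ | $1-204\varepsilon$ | $1-397\varepsilon$ | $m-2\gamma$ | $1$ | $1$ |
| 3 | $1-203\varepsilon$ | $1-7\varepsilon$ | $1-197\varepsilon$ | $m-2\gamma$ | $m-2\gamma$ | $m-2\gamma$ |
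| 4 | $1-2\varepsilon$ | $1-203\varepsilon$ | $1-397\varepsilon$ | $m$ | $0$ | $0$ |
| 5 | $m+\gamma$ | $m+\gamma$ | $m+\gamma$ | $1$ | $m-\gamma$ | $0$ |
| 6 | $m$ | $m$ | $m$ | $0$ | $m$ | $m$ |

Actions 1, 2 and 3 form a rock–paper–scissors game in which the oscillations grow. Eventually the probability of action 3 falls so far below $\alpha$ that it is no longer tried, and its outdated value delays its return. The delay lets action 4 take over, and a slump begins. During the slump the players give up actions 1 and 2, remembering them as worth $m-2\gamma$. Action 6 would do much worse in the slump, but it was abandoned earlier and keeps its value $m$. Action 5 ends the slump, and action 6 then displaces action 5. By now actions 1 and 2 would pay 1, but almost nobody tries them again.

Rational choice and the replicator dynamics both predict something else.

**Lemma 2.** *If $\varepsilon$ is sufficiently small, given $m$, the slump game has the following properties.*

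1. *Actions 1 and 2 each dominate action 6 by the margin $\min(m,1-m)-397\varepsilon$.*
2. *Iterated deletion of actions that are strictly dominated by mixed strategies leaves actions 1, 2 and 3. The only symmetric Nash equilibrium $x^*$ uses all three and pays at least $1-397\varepsilon$.*
3. *Along every interior solution of (2), $x_4$, $x_5$ and $x_6$ tend to zero exponentially fast.*
4. *Let $\mathcal P$ be the set of interior initial distributions from which (2) does not converge to $x^*$. Then $\mathcal P$ has full Lebesgue measure and contains the uniform distribution.*

The main result is the following.

**Theorem 3.** *Let $m\in(0,1)$ and let $\varepsilon$ be sufficiently small, given $m$. There is a constant $C=C(m,\varepsilon)$ with the following property. For all memory lengths $k_1,\dots,k_6$ and every $p(0)\in\mathcal P$ there is $\alpha_0>0$ such that, for all $\alpha<\alpha_0$ and all initial memories, melioration learning in the slump game satisfies*
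$$r_6(t)\ge1-\frac1L\qquad\text{for all }t\ge\frac{CL}{\alpha},\tag{5}$$
*and a share of at least $1-1/L$ of the players settle on action 6.*

*Given the memory lengths, $\alpha_0$ can be chosen so that both conclusions hold for all games and initial distributions in a neighborhood of $(\Pi,p(0))$.*

**Remark.** Theorems 1 and 2 are therefore sharp. By Lemma 2, $x_6(CL)\to0$, so the horizon in Theorem 1 can be extended by a constant factor at most. Moreover, whenever $\delta<m<1-\delta$, a small $\varepsilon$ makes action 6 dominated by the margin $\delta$, and $\Pi(6,6)=m$. With $m=1/2$ the margin is almost half the pay-off range. With $m$ small the population ends up earning almost 0, while the equilibrium pays almost 1.

**Remark.** Replace $\Pi(i,j)$ by $\frac12[1+\Pi(i,j)-\Pi(6,j)]$. This changes neither the best replies nor the orbits of (2). In the new game, however, every pay-off of action 1 exceeds every pay-off of action 6, so Eq. (1) drives $p_6$ to zero for every player. Two games with the same replicator orbits can thus have opposite outcomes under slow melioration.

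## 5. Conclusions

The replicator dynamics describe slow melioration learning for a time of order $\alpha^{-1}\ln(1/\alpha)$, and in general for no longer. After that, the dates at which actions were last tried can decide the outcome. In the slump game the fresh-sample approximation predicts that everybody abandons action 6, whereas nearly everybody settles on it. With six actions, slow learning and a short memory therefore do not justify the approximation in the long run.

The example does not contradict the 2×2 results of Brenner and Witt under their assumptions. It is asymptotic in $\alpha$, and we have not estimated $\alpha_0$. We leave open whether fewer than six actions suffice and what happens in a population of fixed finite size.

## Appendix A

Write $\pi(t)=\Pi r(t)$. Let $\Delta$ denote the change from period $t$ to $t+1$, and $\mathbb E_t$ the expectation given the player's history before period $t$. Define $\Lambda_i(U)=e^{U_i}/\sum_je^{U_j}$. Since $b-b^2\le\ln(1+b)\le b$ for $|b|\le1/2$, Eq. (1) gives
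$$\Delta\ln(p_d/p_i)\le\alpha(\Phi_d-\Phi_i)+\alpha^2,\tag{A.1}$$
$$p_i(t)=e^{O(\alpha^2t)}\,\Lambda_i\Big(\ln p(0)+\alpha\sum_{t'<t}\Phi(t')\Big).\tag{A.2}$$

To handle the memory we use a corrector, a standard device in stochastic approximation (Benveniste et al., 1990). Let $g_1,\dots,g_{k_i}$ be the remembered pay-offs of action $i$, most recent first, and put
$$\Psi_i=\sum_{l=1}^{k_i}\frac{k_i-l+1}{k_i}\,g_l\in[0,k_i].$$
If $i$ is chosen and pays $g$, then $\Delta\Psi_i=g-\Phi_i$. Otherwise $\Delta\Psi_i=0$. Hence
$$\mathbb E_t\Delta\Psi_i=p_i(\pi_i-\Phi_i).\tag{A.3}$$

**Lemma A.1.** *Let $0<q\le1$, $0<\lambda\le T$ and $\chi_i=\min(1,p_i/q)$. With probability at least $1-2\exp(-q\lambda^2/(6T))$,*
$$\max_{t\le T}\Big|\sum_{t'<t}\chi_i(t')\big(\pi_i(t')-\Phi_i(t')\big)\Big|\le\lambda+\frac{k_i(1+2\alpha T)}q.$$

**Proof.** Put $f=1/\max(p_i,q)$. By (A.3), $\chi_i(\pi_i-\Phi_i)=f\Delta\Psi_i-\Delta M$, where $\Delta M=f(\Delta\Psi_i-\mathbb E_t\Delta\Psi_i)$. Eq. (1) gives $|\Delta f|\le2\alpha/q$. Summation by parts therefore bounds $|\sum f\Delta\Psi_i|$ by $k_i(1+2\alpha T)/q$.

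The martingale $M$ has increments bounded by $b=2/q$, and its conditional variances up to time $T$ sum to at most $V=T/q$. The inequality of Freedman (1975) states that in this case $\mathbb P(\max_{t\le T}|M(t)|\ge\lambda)\le2\exp(-\lambda^2/(2V+2b\lambda))$. □

**Proof of Theorem 1.** We may assume that $\alpha$ is small. Up to $T=\lfloor L/(32\alpha)\rfloor$ we have $p_i(t)\ge p_i(0)e^{-2\alpha t}\ge\alpha^{1/2}$. Apply Lemma A.1 with $q=\alpha^{1/2}$ and $\lambda=\alpha^{-7/8}$. Outside an event of probability $O(\alpha)$, all sums $\alpha\sum_{t'<t}(\Phi_i-\pi_i)$ with $t\le T$ are $O(\alpha^{1/8})$.

Let $U(t)=\ln p(0)+\alpha\sum_{t'<t}\pi(t')$. Taking expectations in (A.2) gives $r(t)=\Lambda(U(t))+O(\alpha^{1/8})$, and so
$$\Delta U=\alpha\,\Pi\Lambda(U)+O(\alpha^{9/8}).$$
The solution of (2) is $x=\Lambda(\hat U)$, where $\hat U$ solves $d\hat U/d\theta=\Pi\Lambda(\hat U)$ with $\hat U(0)=U(0)$. Both $\Lambda$ and $\Pi\Lambda$ are 2-Lipschitz in the maximum norm. Gronwall's inequality yields $\|U(t)-\hat U(\alpha t)\|=O(\alpha^{1/8}e^{2\alpha t})=O(\alpha^{1/16})$. □

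**Proof of Lemma 1.** Let $i$ dominate $d$. By (A.1), the increments of $\ln(p_d/p_i)$ have conditional means at most $-\alpha(\delta-\alpha)$. They are bounded, so the strong law for martingale differences gives the claim. □

**Proof of Theorem 2.** Let $w>0$, since (3) is trivial otherwise. An action $i$ attaining $\mu$ always has $\Phi_i\ge\mu$. By Fatou's lemma, $\liminf r_d(t)\ge w$. The pay-offs of $d$ against the successive opponents are independent, with means at most $\Pi(d,d)+1-r_d(t)$. For a player who settles on $d$, the value $\Phi_d$ is eventually their moving average. The strong law and (A.1) show that almost every such player has
$$\limsup_{t\to\infty}t^{-1}\ln p_d(t)\le\alpha\big(\Pi(d,d)+1-w-\mu+\alpha\big).$$
If the right-hand side were negative, $\sum_tp_d(t)$ would be finite. By the conditional Borel–Cantelli lemma she would choose $d$ only finitely often, a contradiction. This proves (3).

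Letting $w\to1$ and $\alpha\to0$ gives $\Pi(d,d)\ge\mu$. Domination by the margin $\delta$ implies $\mu\ge\delta$ and $\Pi(d,d)\le1-\delta$. □

**Proof of Lemma 2.** Part 1 is read off Table 1.

*Part 2.* Let $y$ put weight $397/400$ on action 2 and $3/400$ on action 3. It earns at least $0.47\varepsilon$ more than action 4 in columns 1–3, and $0.2\varepsilon$ less in column 4. Let $y'$ be the mixture of $y$ and action 5 with weight $\varepsilon/(3(1-m))$ on the latter. Compared with $y$, it loses at most $\varepsilon/3$ in columns 1–3 and gains at least $\varepsilon/3$ in column 4. In columns 5 and 6 it earns more than $1/2$. So $y'$ strictly dominates action 4. Once column 4 is deleted, action 1 dominates actions 5 and 6.

Among actions 1, 2, 3, counted modulo 3, action $j+1$ earns strictly more than $j$ against both $j$ and $j+1$. A symmetric equilibrium therefore uses all three. The distribution $x^*$ proportional to $(79409,\,79991,\,1809)$ equalizes their pay-offs. For distinct $i,j\le3$ we have $\Pi(i,j)+\Pi(j,i)-\Pi(i,i)-\Pi(j,j)=-3\varepsilon$. Hence every distribution $\xi$ on these actions satisfies, in the Euclidean norm,
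$$(\xi-x^*)\cdot\Pi\xi=\tfrac32\varepsilon|\xi-x^*|^2.\tag{A.4}$$
The left-hand side vanishes at an equilibrium that uses all three actions, which proves uniqueness.

*Part 3.* Let $\theta$ denote time in (2). By domination, the logarithm of $R=x_4/\prod_ix_i^{y_i'}$ falls at a rate bounded away from zero, and $x_4\le R$. Table 1 also gives
$$\frac d{d\theta}\ln\frac{x_j}{x_1}\le-(1-m)(1-2x_4)+211\varepsilon,\qquad j=5,6.\tag{A.5}$$
Thus $x_4+x_5+x_6$ decays exponentially. The bound is uniform over nearby games and initial distributions.

*Part 4.* Let $\xi=(x_1,x_2,x_3)/(x_1+x_2+x_3)$ and $D=\sum_{i\le3}x_i^*\ln(x_i^*/\xi_i)$. Then $\dot D=(\xi-x^*)\cdot\Pi x$. Column 4 is constant on rows 1–3, so (A.4) gives
$$\dot D\ge\tfrac32\varepsilon(x_1+x_2+x_3)|\xi-x^*|^2-x_5-x_6.\tag{A.6}$$
On the face spanned by actions 1–3, $D$ has a nondegenerate minimum at $x^*$ and $\dot D=\frac32\varepsilon|\xi-x^*|^2$. The two eigenvalues of (2) at $x^*$ within the face therefore have positive real parts. The other three are negative, because actions 4–6 are not best replies to $x^*$. By the stable manifold theorem, the points converging to $x^*$ form a null set.

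Now let $x(0)$ be uniform. Then $R(0)=1$, and $\ln R$ falls at rate at least $(x_5+x_6)/2\ge e^{-\theta}/6$. Hence $x_4\le e^{-0.1}(1-x_4)$ for $\theta\ge1$. By (A.5), $x_5+x_6$ decays exponentially with constants that do not depend on the small number $\varepsilon$.

For $\varepsilon=0$ we have $x_4\le x_3\le x_2=x_1$, so $x_4\le1/4$ and $x_1\le1/2$. Then (A.5) gives $x_5+x_6\le e^{-(1-m)\theta/2}$. The derivative of $\ln(x_1/x_3)$ is $(1-m)(x_5+x_6)$, so $x_1/x_3\le e^2$ at all times. Since $x_1^*/x_3^*>40$, the function $D$ stays above some $D_0>0$. Choose $\theta_0$ with $\int_{\theta_0}^\infty(x_5+x_6)\,d\theta<D_0/4$ for all small $\varepsilon$. By continuity, $D(\theta_0)>D_0/2$ for small $\varepsilon$, and (A.6) keeps $D$ above $D_0/4$ afterwards. So the uniform distribution belongs to $\mathcal P$. □

We record one consequence. If $p\in\mathcal P$, there are $c,c'>0$ such that, for all games and initial distributions near $(\Pi,p)$,
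$$\max_{i,j\le3}\ln\frac{x_i(\theta)}{x_j(\theta)}\ge c\theta-c'\qquad(\theta\ge0).\tag{A.7}$$
Indeed, along the orbit of $p$ there is $D_0>0$ with $D(\theta_0)>D_0$ for arbitrarily large $\theta_0$. Where $D\ge D_0$, the distance $|\xi-x^*|$ is bounded away from zero. A change of the game from $\Pi$ to $\Pi'$ lowers the right-hand side of (A.6) by at most $2\max|\Pi'-\Pi|$. Choose $\theta_0$ large and then the neighborhood small. From $\theta_0$ on, $\dot D$ then exceeds a positive constant, and (A.7) follows.

**Preparations for Theorem 3.** Let $\Pi$ be the slump game, fix the memory lengths, and let $p\in\mathcal P$. Take any sequence $(\alpha_n,\Pi_n,p_n(0))\to(0,\Pi,p)$, with arbitrary initial memories. It suffices to find a subsequence along which the two conclusions eventually hold, with $C=C(m,\varepsilon)$. For if the theorem failed, there would be such a sequence consisting of counterexamples. We mostly omit the index $n$.

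Use the time scale $\tau=\alpha t/L$ and define, with linear interpolation,
$$S_i(\tau)=\frac\alpha L\sum_{t'<t}\Phi_i(t'),\qquad Z(\tau)=\frac\alpha L\sum_{t'<t}r(t').$$
We call $S_i$ the *score* and $H_i=\max_jS_j-S_i$ the *depth* of action $i$. All these functions are 1-Lipschitz. By (A.2), on bounded intervals,
$$p_i=e^{O(1)}\alpha^{H_i}.\tag{A.8}$$
The function $Z$ is deterministic. Pass to a subsequence along which it converges locally uniformly to a limit $z$. Action $j$ is *played* when $z_j$ increases.

A quantity is *negligible* if it is $o(L^{-c})$ for every $c$. An event holds *typically* if its complement has negligible probability. For a deterministic function $s_i$, we write $S_i\Rightarrow s_i$ on an interval if, for each $\eta>0$, typically $\sup|S_i-s_i|\le\eta$ there.

Apply Lemma A.1 with $q=\alpha L^2$, $\lambda=L^{1/2}/\alpha$ and $T$ of order $L/\alpha$. Typically, uniformly on any given bounded interval,
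$$S_i(\tau)=\frac\alpha L\sum_{t'<t}\big[\chi_i\pi_i+(1-\chi_i)\Phi_i\big](t')+o(1).\tag{A.9}$$
By (A.8), for fixed $\eta>0$ and large $n$ we have $\chi_i=1$ whenever $H_i\le1-\eta$.

We say that action $i$ is *frozen at $\phi$* at time $\tau$ if, typically, all its remembered pay-offs at that time were earned against actions $j$ with $\Pi(i,j)=\phi$. The next lemma says that scores follow current pay-offs at depths below 1 and frozen values at depths above 1.

**Lemma A.2.** *Let $\sigma>0$ and let $N$ be a set of actions. Suppose that $S_i\Rightarrow s_i$ on $[0,\sigma]$ for $i\in N$, and that for some $\eta>0$ typically $H_i(\sigma)\ge\eta$ for all $i\notin N$. Put $h_i=\max_{j\in N}s_j-s_i$, call $i\in N$ a leader when $h_i=0$, and let $J$ be the set of leaders at $\sigma$. For small $\rho>0$ and $i\in N$, the following holds on $I=[\sigma,\sigma+\rho]$.*

*(a) If $h_i(\sigma)<1$, then $S_i\Rightarrow s_i$ extends to $I$ with $\dot s_i=(\Pi\dot z)_i$.*

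*(b) The top score converges to $\max_{j\in J}s_j$. An action is played only if it belongs to $J$, and only while it attains this maximum.*

*(c) Suppose that $h_i(\sigma)>1$ and $i$ is frozen at $\phi$ at time $\sigma$. Alternatively, suppose that $h_i(\sigma)=1$, that $h_i<1$ just before $\sigma$, and that $\Pi(i,j)=\phi$ for all $j\in J$. Then $S_i\Rightarrow s_i$ extends to $I$ with $\dot s_i=\phi$, and $i$ is frozen at $\phi$ wherever $h_i>1$ in $I$.*

*(d) Suppose that $h_i(\sigma)=1$, that only one action $j$ is played on $I$, and that $\Pi(i,j')>\Pi(j,j)$ for all $j'\in J$. Suppose also that just before $\sigma$ either $h_i<1$, or $i$ is frozen at some $\phi>\Pi(j,j)$. Then the conclusion of (a) holds.*

**Proof.** Let $W=[\sigma-\rho,\sigma+\rho]$. Part (a) follows from (A.9), since typically $\chi_i=1$ on $W$. By the Lipschitz property, the depths of all actions outside $J$ are typically bounded away from zero on $W$. Moreover, (A.8) gives
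$$r_j\le\mathbb P(H_j<\eta')+O(\alpha^{\eta'})\qquad\text{for every }\eta'>0.$$
This proves (b). It also shows that $\sum_{j\notin J}r_j$ is negligible, uniformly on $W$.

The expected number of periods in $W$ in which $i$ is chosen while $H_i\ge1+\eta'$ is $O(L\alpha^{\eta'})$. So if $h_i(\sigma)>1$, the memory of $i$ typically does not change on $W$. This proves the first case of (c).

For the remaining cases we need two facts.

First, the expected number of periods in $W$ in which $i$ is chosen while $p_i\le2q$ and the opponent's action lies outside $J$ is at most $O(qL/\alpha)\sup_W\sum_{j\notin J}r_j$. As $qL/\alpha=L^3$, this is negligible. Typically there is no such period.

Second, by Eq. (1), a fall of $p_i$ from above $2q$ to below $q$ includes at least $\lfloor1/(2\alpha)\rfloor$ consecutive periods in $[q,2q]$. By comparison with independent trials of success probability $q$, the probability that a given block of this length has $p_i\ge q$ throughout and contains fewer than $k_i$ choices of $i$ is at most $e^{-cL^2}$, for some $c>0$. There are $O(L/\alpha)$ blocks. So typically, whenever $p_i<q$, all remembered pay-offs of $i$ were earned after the last period with $p_i>2q$.

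Together these facts typically give the following. At each time in $W$ with $\chi_i<1$, every remembered pay-off of $i$ was either earned against an action in $J$ or was already remembered at $\sigma-\rho$. The second possibility requires $p_i\le2q$ at $\sigma-\rho$, and so it is excluded if $h_i(\sigma-\rho)<1$.

In the second case of (c), every summand in (A.9) on $W$ is therefore $\phi+o(1)$. Where $h_i>1$ we typically have $p_i<q$, so $i$ is frozen at $\phi$.

In (d), every summand on $W$ is at least $\Pi(j,j)+c$ for some $c>0$. By (b), the top score grows at rate $\Pi(j,j)$. For each $\rho'\in(0,\rho)$, typically $H_i\le1-c\rho'/2$ on $[\sigma+\rho',\sigma+\rho]$, and hence $\chi_i=1$ there. Since $\rho'$ is arbitrary and the scores are 1-Lipschitz, the conclusion of (a) follows. □

**Proof of Theorem 3.** We establish convergence of the scores and identify the limit at the same time. Convergence on all shorter intervals implies convergence on $[0,\sigma]$, by the Lipschitz property. Lemma A.2 extends it beyond $\sigma$ whenever (a), (c) or (d) applies to each action in $N$. We check this along the path. In Steps 1 and 2, $N$ contains all six actions.

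Ties are resolved by the following *tie rule*. Let $i$ and $i'$ be leaders at time $\sigma$, and consider a subsequent interval on which their depths are below 1. Suppose that $i'$ earns at least as much as $i$ against all actions played there, and strictly more against $i$. Then $i$ is not played on this interval. Indeed, wherever $z_i-z_i(\sigma)>0$ we have $s_{i'}>s_i$, so $z_i$ is locally constant by (b). A continuous function that starts at zero and is locally constant wherever it is positive cannot become positive.

*Step 1: the beginning.* On $[0,1/2]$ all depths are at most $1/2$, so $S\Rightarrow s=\Pi z$. Action 4 is strictly dominated. Hence it is not a leader for $\tau>0$, and $z_4=0$. Then $s_5,s_6<s_1$, so $z_5=z_6=0$. For $\tau\le1/32$, Theorem 1 gives
$$s_i(\tau)-s_j(\tau)=\lim_n L^{-1}\ln\frac{x_i(\tau L)}{x_j(\tau L)},$$
where $x$ solves (2) for $(\Pi_n,p_n(0))$. By (A.7), the scores $s_1,s_2,s_3$ are not all equal at any $\tau\in(0,1/32]$.

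Put $\tau_0=1/(500\varepsilon)$. As long as $0<\tau\le\tau_0$ and only actions 1–3 have been played, we have
$$h_1,\dots,h_4\le397\varepsilon\tau<1,\qquad s_4<y\cdot s,\qquad s_5=(m+\gamma)\tau,\qquad s_6=m\tau.$$
Here the depths of 5 and 6 increase strictly, and when they pass 1 these actions are frozen at $m+\gamma$ and $m$ by (c). None of 4, 5, 6 becomes a leader, so this description holds up to $\tau_0$. For small $\varepsilon$, at time $\tau_0$,
$$s_4-s_6\ge s_4-s_5\ge\frac{1-m}{1000\,\varepsilon}.\tag{A.10}$$

*Step 2: the cycle ends.* We proceed under the condition $h_5,h_6>1$ after $\tau_0$, and verify it at the end of the step. Action 4 *takes over* at a time immediately after which it is the only leader.

A *round* starts when
$$h_1=h_3=0,\qquad h_2=3u>0,\qquad h_4=v\ge0.$$
As long as $h_1,h_2,h_4<1$, a round consists of the following three phases. The tie rule applies at the start of each, because rows 1–3 agree in column 4.

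*Phase 1.* Only 1 and 4 can be played. Action 4 earns more than 1 against both, so it takes over as soon as it is a leader. Until then $h_2$ falls at rate $3\varepsilon$, $h_4$ falls at rate $\varepsilon$, and $h_3$ rises at rate $200\varepsilon$. If $h_3$ passes 1, action 3 is frozen at $1-203\varepsilon$ by (c), which leaves its rate unchanged. Without a takeover, the phase lasts $u/\varepsilon$ and ends with $h_1=h_2=0$, $h_3=200u$ and $h_4=v-u$.

*Phase 2.* Only 2 and 4 can be played, and again 4 takes over as soon as it is a leader. Until then $h_1$ rises at rate $6\varepsilon$ and $h_4$ falls at rate $\varepsilon$. The depth $h_3$ falls at rate $\varepsilon$ while above 1 and at rate $197\varepsilon$ while below 1. Since $\Pi(3,1)$ and $\Pi(3,2)$ both exceed $\Pi(2,2)$, part (d) covers the passage through 1, including the boundary case $200u=1$. Without a takeover, the phase ends when $h_3=0$. Its length $\ell/\varepsilon$ then satisfies
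$$\max(u,\,200u-1)\le\ell\le v-u.\tag{A.11}$$

*Phase 3.* Only 3 and 4 can be played, possibly together. Let $\zeta_3$ and $\zeta_4$ be $\varepsilon$ times the increments of $z_3$ and $z_4$ since the phase began. Then
$$s_3-s_1=6\ell-197\zeta_3,\qquad s_3-s_2=200\zeta_3,\qquad s_3-s_4=v-u-\ell+200\zeta_3-\zeta_4/5.$$
If the last difference becomes negative before the first reaches zero, action 4 takes over. Otherwise $\zeta_4$ stays bounded, $\zeta_3$ reaches $6\ell/197$, and a new round starts with
$$u'=\frac{400}{197}\,\ell\ge2u,\qquad v'\le v-u-\ell+3u'.\tag{A.12}$$
In particular, $v'-4u'\le v-4u$.

Call a round *regular* if $u\le1/25$ and $v\le4u$. In a regular round, phase 2 lasts at most $3u/\varepsilon$, so $h_1\le18u<1$. In the first two phases $h_2,h_4\le4u$. If phase 2 is completed, (A.11) gives $200u-1\le3u$. Hence $u\le1/197$ and $u'\le1200/197^2<1/25$. In phase 3 we then have $h_2,h_4\le4u'<1$ and $\zeta_4\le20u'$. The description is therefore valid throughout a regular round. Such a round lasts at most $130u/\varepsilon$ and ends with a takeover or with another regular round.

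Regular rounds do occur. At any $\tau\in(0,1/32]$, one or two of the actions 1–3 are leaders. By the tie rule a single action $j$ is played until $j+1$ catches up, then $j+1$ is played, and so on. Each of these stretches lasts at most a constant times the time already elapsed. Rounds thus start at arbitrarily small times, with $u,v\to0$. The description applies to them because all depths are small. As $v-4u$ never increases from one round to the next, it is nonpositive in each of them. Hence the early rounds are regular, and so are all later ones.

The value of $u$ at least doubles in every round and never exceeds $1/25$. So action 4 takes over before time $11/\varepsilon$, and by Step 1 not before $\tau_0$. Until then $\dot s_4\ge m$. The differences in (A.10) therefore shrink by at most $11\gamma/\varepsilon=1.1$. For small $\varepsilon$ we get $h_5,h_6>2$ from $\tau_0$ to the takeover, as required.

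*Step 3: the slump and its aftermath.* Let $\tau_1$ be the time of the takeover if $h_3>0$ then, and a slightly later time otherwise. At $\tau_1$ we have $h_3>0$, $h_1,h_2<1$ and $h_5,h_6>2$. From here on we take $N=\{1,2,4,5,6\}$. The hypothesis of Lemma A.2 on action 3 is checked below. The path has three stages.

(i) Action 4 is played, and the top score grows at rate $m$. The depths $h_1,h_2$ rise at rate $2\gamma$. They pass 1 within time $1/(2\gamma)$, and actions 1 and 2 are frozen at $m-2\gamma$ by (c). The depth $h_6$ is constant. The depth $h_5$ falls at rate $\gamma$ and needs more than time $1/\gamma$ to reach 1. By (d) it then falls to zero at rate $1-m$.

(ii) By the tie rule only action 5 is now played, and the top score grows at rate $m-\gamma$. The depths $h_1,h_2$ keep rising. After time $1/(m-\gamma)$, action 4 is frozen at 0 by (c). The depth $h_6$ falls at rate $\gamma$. It passes 1 by (d) and reaches zero.

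(iii) By the tie rule only action 6 is played, and the top score grows at rate $m$. Action 5 is frozen at 0 by (c). The depths $h_1,h_2,h_4,h_5$ all rise at rate at least $2\gamma$.

To check the hypothesis on action 3, put $2\eta=\min(h_3(\tau_1),1/2)$ and suppose that the description holds on $[\tau_1,\sigma]$. Let $G=\max_{j\ne3}S_j-S_3$, so that $H_3=\max(G,0)$. On any subinterval where $G\le2\eta$ we have $\chi_3=1$. By (A.9), up to a uniformly small error, $S_3$ grows there at rate $m-2\gamma$, while $\max_{j\ne3}S_j$ grows at rate at least $m-\gamma$. So typically $G\ge\eta$ on $[\tau_1,\sigma]$, and Lemma A.2 applies at $\sigma$.

All depths at $\tau_1$ are at most $11/\varepsilon$. Hence there is a time $C=C(m,\varepsilon)$, independent of the subsequence, which lies in stage (iii) and at which $h_1,h_2,h_4,h_5\ge2$. Put $t_0=\lfloor CL/\alpha\rfloor$. By (A.8), the following event $E$ holds typically at period $t_0$:
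$$1-p_6\le\alpha^{\eta/2},\qquad p_1+p_2\le\alpha^{3/2},\qquad\Phi_i=\Pi_n(i,4)\ \text{ for }i=1,2.$$

*Step 4: the outcome is permanent.* Let $\Psi=\sum_j\Psi_j$ and $Y_i=p_i(1-\alpha\Psi)$. For small $\alpha$ we have $p_i/2\le Y_i\le p_i$. By (A.3), $\mathbb E_t\Delta\Psi=p\cdot\pi-\bar\Phi$. Together with Eq. (1) this gives
$$\mathbb E_t\Delta Y_i=\alpha p_i\big(\Phi_i-p\cdot\pi+O(\alpha)\big),\qquad
\mathbb E_t\Delta(Y_i+\alpha\Psi_i)=\alpha p_i\big(\pi_i-p\cdot\pi+O(\alpha)\big).\tag{A.13}$$
Define the nonnegative processes
$$A=Y_1+Y_2,\qquad B=A+\sum_{i=3}^5(Y_i+\alpha\Psi_i).$$
Let $\nu$ be the first $t\ge t_0$ such that $1-p_6(t)>L^{-2}$, or such that action 1 or 2 was chosen in one of the periods $t_0,\dots,t-1$.

We prove $r_6(t)\ge1-1/L$ by induction on $t\ge t_0$. Suppose that it holds in periods $t_0,\dots,t-1$. On $E$, in those of these periods which precede $\nu$, column 6 of Table 1 gives
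$$p\cdot\pi=m+o(1),\qquad\pi_3,\pi_4,\pi_5\le m-2\gamma+o(1).$$
Also $\Phi_1,\Phi_2=m-2\gamma+o(1)$, because these memories have not changed. All errors are uniform in $t$. For large $n$, (A.13) yields
$$\mathbb E_{t'}\Delta A\le-\alpha\gamma(p_1+p_2),\qquad\mathbb E_{t'}\Delta B\le-\alpha\gamma(1-p_6)\qquad(t_0\le t'<\min(t,\nu)).\tag{A.14}$$

Condition on any history in $E$. By the first inequality, the expected number of choices of 1 or 2 in these periods is at most $A(t_0)/(\alpha\gamma)=O(\alpha^{1/2})$. By the second, $B$ stopped at $\min(t,\nu)$ is a supermartingale. Since $B\ge(1-p_6)/2$, the probability that $1-p_6>L^{-2}$ at that time is at most $2L^2B(t_0)=O(L^2\alpha^{\eta/2})$. Hence
$$\mathbb P(E\text{ fails or }\nu\le t)\le L^{-2}$$
for all $n$ beyond a threshold that does not depend on $t$. It follows that $r_6(t)\ge1-2L^{-2}\ge1-1/L$. This completes the induction and proves (5).

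Letting $t\to\infty$, we find that $E$ holds and $\nu=\infty$ with probability at least $1-L^{-2}$. By (A.14), on $E$ the sum $\sum_{t_0\le t<\nu}(1-p_6(t))$ has finite expectation. This is the expected number of choices other than 6 between $t_0$ and $\nu$. Almost every player in $E$ with $\nu=\infty$ therefore settles on action 6. □

## References

Banchio, M., Mantegazza, G., 2022. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Benveniste, A., Métivier, M., Priouret, P., 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer, Berlin.

Börgers, T., Sarin, R., 1997. Learning through reinforcement and replicator dynamics. *Journal of Economic Theory* 77, 1–14.

Brenner, T., Witt, U., 2003. Melioration learning in games with constant and frequency-dependent pay-offs. *Journal of Economic Behavior & Organization* 50, 429–448.

Dekel, E., Scotchmer, S., 1992. On the evolution of optimizing behavior. *Journal of Economic Theory* 57, 392–406.

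Denrell, J., March, J.G., 2001. Adaptation as information restriction: the hot stove effect. *Organization Science* 12, 523–538.

Freedman, D.A., 1975. On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Gaunersdorfer, A., Hofbauer, J., 1995. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior* 11, 279–303.

Herrnstein, R.J., Prelec, D., 1991. Melioration: a theory of distributed choice. *Journal of Economic Perspectives* 5, 137–156.

Hofbauer, J., Sandholm, W.H., 2011. Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics* 6, 341–377.

Hofbauer, J., Sorin, S., Viossat, Y., 2009. Time average replicator and best-reply dynamics. *Mathematics of Operations Research* 34, 263–269.

Mertikopoulos, P., Viossat, Y., 2016. Imitation dynamics with payoff shocks. *International Journal of Game Theory* 45, 291–320.

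Mertikopoulos, P., Viossat, Y., 2022. Survival of dominated strategies under imitation dynamics. arXiv:2209.08416.

Samuelson, L., Zhang, J., 1992. Evolutionary stability in asymmetric games. *Journal of Economic Theory* 57, 363–391.

Sarin, R., Vahid, F., 1999. Payoff assessments without probabilities: a simple dynamic model of choice. *Games and Economic Behavior* 28, 294–309.
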